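# Learning Latent Class Models from Low-Order Marginals: The Exact Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The joint distribution of many categorical variables is too large to estimate directly, whereas its low-order marginals are easy to estimate. Under a latent class model, these marginals form a coupled tensor decomposition. The number of classes that this decomposition can identify has remained unknown, and existing guarantees fall short of the parameter count by a constant factor. We show that the parameter count is the exact threshold. Consider $M$ variables with $I$ categories each, observed through their marginals of a fixed order $d$, where $3\le d<M$. For all but finitely many pairs $(M,I)$, a generic model is identifiable whenever it has fewer free parameters than the marginals have degrees of freedom. It is determined up to finitely many choices in the case of equality, and it is not identifiable otherwise. We also give an explicit sufficient condition valid for every size.

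## I. Introduction

A latent class model represents a joint probability mass function as a mixture of $R$ product distributions [1]. With $M$ variables taking $I$ values each, the joint distribution has $I^M$ entries. Kargas, Sidiropoulos and Fu therefore proposed to learn the model from the marginals of a few variables at a time, typically three [2], [3]. These marginals can be estimated from small samples, even if no record is complete. Each one is a low-rank tensor, and overlapping marginals share factor matrices. The basic theoretical question is how large $R$ can be before the marginals cease to determine the model.

**Identifiability from marginals:** Put $n=M(I-1)$. For third-order marginals, parameter counting allows approximately
$$(1-1/M)(1-2/M)\,n^2/6$$
classes. Generic identifiability was proved in [3] for $R\le I(M-2)$ when $M\le I$, and under a second bound that is quadratic in $MI$. Flores, Usevich and Brie [4] pointed out that these bounds are far from the attainable rank. They studied local uniqueness through Jacobian computations and improved the sufficient conditions.

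The quadratic bounds divide the variables into three groups and stack the marginals that meet all three into one tensor. The remaining marginals are discarded. By its own parameter count, the stacked tensor cannot identify more than $(1+o(1))n^2/27$ classes.

**Dimensions of secant varieties:** Local uniqueness is equivalent to an interpolation problem with prescribed singular points. Alexander and Hirschowitz solved that problem for unrestricted polynomials [5], using a specialization technique known as the differential Horace method [5], [6]. Cubics need special treatment, for which Brambilla and Ottaviani used subspaces of higher codimension [7].

A different argument, based on the stabilization of a chain of subspaces, gives nearly optimal bounds in great generality [8]–[10]. The two methods were combined for Segre–Veronese varieties in [11], [12]. We use both, together with the criteria for global uniqueness in [13], [14].

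**Contribution:** We determine the uniqueness threshold when all marginals of order $d$ are used.

1) For every $d\ge3$, the parameter count is the exact threshold outside finitely many pairs $(M,I)$ with $M>d$ (Theorem 4). For $d=3$ and large $M$, this allows about $4.5$ times as many classes as any argument based on the stacked tensor.

2) For every size, we give an explicit sufficient condition that is asymptotically sharp (Theorem 3). This result adapts the stabilization argument.

3) To remove the remaining gap, we develop an induction that needs no verified base case. It removes a large but fixed number of variables at each step, and solves the residual problem exactly by counting parameters of complete intersections.

Section III formulates the model and Section IV gives the uniqueness results. The interpolation theorem behind them is proved in Section V.

## II. Background

### A. Definitions and notation

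Polynomials have complex coefficients, and a *form* is a homogeneous polynomial. We identify monomials with their exponent vectors. For a set $\mathcal A$ of monomials, $\langle\mathcal A\rangle$ is the space of polynomials it spans, and its *rank* is the rank of its exponent vectors.

A property holds for *general* points if it holds on a nonempty Zariski open set. Points whose coordinates are algebraically independent over a field of definition of that set belong to it.

A form $F$ is *singular* at $x$ if $\nabla F(x)=0$, which implies $F(x)=0$. We also regard forms in $z_0,\dots,z_n$ as polynomials on $\mathbb C^n$ by setting $z_0=1$. A *node* is a singular point in this chart at which the $n\times n$ Hessian is invertible.

Two elementary facts are used repeatedly.

- **F1:** Evaluations at $j$ general points are independent on any space of polynomials of dimension at least $j$.
- **F2:** Suppose a matrix depends polynomially on parameters and attains its maximal rank at some parameter value. Then every kernel vector there extends continuously to kernel vectors at nearby values.

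### B. Two results from algebraic geometry

**Theorem 1** ([15, Theorem A]). *For all $e\ge2$ and $c\ge1$ there is a constant $H(e,c)$ with the following property. A form of degree $e$, in any number of variables, whose singular locus has codimension at most $c$ is a sum of at most $H(e,c)$ products of two forms of positive degree.*

Third-order marginals require only the case $e=2$, which is linear algebra.

**Theorem 2** ([14]). *Let $X$ be an irreducible nondegenerate projective variety with generically finite Gauss map. Suppose the affine tangent spaces at $R+1$ general points are linearly independent. Then a general linear combination of $R$ points of $X$ has only one such decomposition.*

## III. Coupled Decomposition of Marginal Tensors

Let $X_1,\dots,X_M$ take values in $\{0,\dots,q\}$, where $q=I-1\ge1$. They are independent given a hidden class $r\in\{1,\dots,R\}$, which has probability $\lambda_r$. Class $r$ is described by the vector
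$$x_r=\big(\Pr[X_j=i\mid r]\big)_{1\le j\le M,\ 1\le i\le q}\in\mathbb R^n,\qquad n=Mq .$$
Its coordinates form $M$ *blocks*, one for each $X_j$. We observe the joint distribution of every $d$ variables, where $3\le d<M$.

**Definition 1.** The model is *generically recoverable* if, for parameters outside a proper algebraic subset, only finitely many parameter values give the same marginals. It is *generically identifiable* if these values differ only by a relabeling of the classes.

Let $\mathcal F$ be the space of polynomials on $\mathbb C^n$ with total degree at most $d$ and degree at most one in each block. We homogenize them to degree $d$ with a variable $z_0$, and put
$$m=n+1,\qquad N=\dim\mathcal F=\sum_{j=0}^d\binom Mj q^j .$$

Consider the linear functional
$$\Phi(\lambda,x):\ F\longmapsto\sum_{r=1}^R\lambda_rF(x_r),\qquad F\in\mathcal F. \tag{1}$$
Its values on monomials are the probabilities that at most $d$ specified variables take specified nonzero values. Thus, knowing (1) is equivalent to knowing the marginals.

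We allow complex parameters and drop the constraint $\sum_r\lambda_r=1$. This sum is the value of (1) on the constant polynomial, and uniqueness is unaffected by rescaling $\lambda$. Generic uniqueness for the complex map therefore implies generic uniqueness for the statistical model.

The map $\Phi$ goes from $\mathbb C^{Rm}$ to $\mathbb C^N$. When all weights are nonzero, the image of its differential has annihilator
$$\mathcal F(x)=\{F\in\mathcal F: F\text{ is singular at }x_1,\dots,x_R\}. \tag{2}$$
Hence the model is generically recoverable if singularity at $R$ general points imposes $Rm$ independent conditions on $\mathcal F$.

**Example 1** (Binary variables). For $I=2$ and $d=3$, the space $\mathcal F$ consists of the cubics singular at $M$ coordinate points. Recoverability in this case follows from [5]. For $I>2$, these points become linear spaces of positive dimension, and that theorem no longer applies.

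## IV. Uniqueness of the Decomposition

### A. An explicit condition for every size

**Theorem 3.** *The model is generically identifiable if*
$$R<\frac1n\binom Md q^d-n-2 .$$

The proof relies on a version of the stabilization argument of [8]–[10], which will also be needed in Section V.

**Lemma 1.** *Let $\mathcal A$ be a set of monomials of degree $d$ in at most $m$ variables, of rank $r$. Let $w_j$ be the number of independent conditions imposed on $\langle\mathcal A\rangle$ by singularity at $j$ general points. Let $S$ be a random subset of $\mathcal A$, put $\pi=\max_\alpha\Pr[\alpha\in S]$, and let $s\ge1$.*

*(a) If $S$ always has rank $r$ and $\pi<1/(s+m)$, then $w_s=sr$.*

*(b) If $S$ always has rank at least $r_0$ and $\pi\le1/s$, then $w_{s+m}\ge sr_0$.*

*Proof.* At a point $x$ with nonzero coordinates, the conditions span the $r$-dimensional space
$$T_x=\{(\ell(\alpha)x^\alpha)_{\alpha\in\mathcal A}:\ \ell\text{ linear}\}.$$
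Under coordinatewise scaling, $T_x=x\cdot T_{\mathbf 1}$.

For general points, put $W_j=T_{x_1}+\dots+T_{x_j}$ and $\delta_j=\dim(T_{\mathbf 1}\cap W_j)$. This sequence is nondecreasing and bounded by $m$. Thus $\delta_j=\delta_{j+1}=:\delta$ for some $j\in[s,s+m]$.

For this $j$, adding a general point and deleting another leaves $K_0=T_{\mathbf 1}\cap W_j$ unchanged. After $j$ such exchanges, we see that $K_0$ does not depend on the general tuple. By scaling, $x\cdot K_0\subseteq W_j$ for general $x$.

Let $\mathcal A_1$ be the set of coordinates on which $K_0$ is not identically zero. Distinct monomials are linearly independent functions of $x$. The spaces $x\cdot K_0$ therefore span the coordinate subspace $K=\mathbb C^{\mathcal A_1}$. Consequently, $K$ lies in the sum of any $j$ general spaces $T_x$.

For $i\le j$, it follows that $T_{x_i}$ meets $K+W_{i-1}$ in dimension at most $\delta$. Hence
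$$w_j\ge|\mathcal A_1|+j(r-\delta). \tag{3}$$
Moreover, $K_0$ supplies $\delta$ independent linear functions on the span of the exponents, all vanishing on $\mathcal A\setminus\mathcal A_1$. That set has rank at most $r-\delta$, so
$$\mathbb E[\operatorname{rank}S]\le r-\delta+\pi|\mathcal A_1|. \tag{4}$$

In case (a), inequality (3) and $w_j\le jr$ give $|\mathcal A_1|\le j\delta$. Then (4) gives $\delta\le\pi j\delta$. Thus $\delta=0$ and $w_j=jr$, which implies $w_s=sr$. In case (b), multiply (4) by $s$ and compare with (3). ∎

*Proof of Theorem 3.* Let $D=\binom Mdq^d$ be the number of monomials of $\mathcal F$ that do not involve $z_0$. Since $M>d$, a linear function vanishing on all of them gives the same weight to any two of $z_1,\dots,z_n$. That weight must be zero, so these monomials have rank $n$.

Choose $n$ independent ones and one monomial that is linear in $z_0$. This set has rank $m$. Permute the blocks, and the variables within each block, uniformly at random. There are at least $D/n$ monomials linear in $z_0$, so the resulting random set has $\pi\le n/D$.

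By Lemma 1(a), $R+1$ general points impose independent conditions. Equivalently, their tangent spaces to the variety parametrized by $\mathcal F$ are independent.

For any $b\ge2$ blocks, the quadratic form with matrix
$$(\mathbf 1\mathbf 1^{\top}-\mathrm{Id}_b)\otimes \mathrm{Id}_q \tag{5}$$
is nondegenerate and has degree at most one in each block. Its translates, with $b=M$, give elements of $\mathcal F$ with a node at any prescribed point. Thus the Gauss map is generically finite, and Theorem 2 applies. Parameters with zero weights or repeated points have an image of smaller dimension, so they do not affect generic uniqueness. ∎

**Example 2.** Let $M=I=10$ and $d=3$. The bound $I(M-2)$ gives 80 classes. Theorem 3 gives 879, while the parameter count allows at most 1002.

### B. The exact threshold

The main result closes the gap between Theorem 3 and the parameter count.

**Theorem 4.** *For every $d\ge3$ there is a constant $n_0(d)$ such that the following holds whenever $M>d$, $I\ge2$ and $M(I-1)\ge n_0(d)$.*

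1) *If $Rm<N$, the model is generically identifiable.*
2) *If $Rm=N$, the model is generically recoverable.*
3) *If $Rm>N$, a generic parameter shares its marginals with a continuum of other parameters.*

We deduce it from the following interpolation theorem, which is proved in Section V.

**Theorem 5.** *For every $d\ge3$ there is a constant $n_0(d)$ such that, for $M>d$ and $n=Mq\ge n_0(d)$:*

*(a) If $Rm\le N$, singularity at $R$ general points imposes $Rm$ independent conditions on $\mathcal F$.*

*(b) If $Rm<N$, some element of $\mathcal F$ has a node at each of these points.*

The passage from nodes to uniqueness is due to Chiantini and Ciliberto [13]. We include the argument in our setting.

*Proof of Theorem 4.* Part 2 follows from Theorem 5(a). Part 3 follows from the constant rank theorem, applied to real parameters. We prove part 1.

**Step 1 (moving a second decomposition).** Let $Y$ be the closure of the image of $\Phi$. By Theorem 5(a), $\dim Y=Rm$. A proper closed subset of the parameter space thus has nondense image. Therefore, all preimages of a general point of $Y$ are general, and $\Phi$ is a local analytic isomorphism onto $Y$ near each of them.

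Suppose that a general $(\lambda,x)$ has the same image as $(\lambda',x')$, and that the two are not related by a permutation. Some point $\xi$ of $x'$ then differs from every $x_i$. Otherwise, the two sets of points would coincide, and so would the weights, by F1.

With $\lambda$ fixed, $\xi$ depends analytically on $x$ locally. Both $\mathcal F(x)$ and $\mathcal F(x')$ are the annihilator of the tangent space to $Y$. Hence every element of $\mathcal F(x)$ is singular at $\xi$.

**Step 2 (moving the nodes).** Take $F\in\mathcal F(x)$ with invertible Hessians $H_i$ at the points $x_i$. Let $G\in\mathcal F$ vanish at all $x_i$, and put
$$x_i(\varepsilon)=x_i-\varepsilon H_i^{-1}\nabla G(x_i).$$
The value and gradient of $F+\varepsilon G$ at $x_i(\varepsilon)$ are $O(\varepsilon^2)$. Since the conditions are independent, there is an element
$$F_\varepsilon=F+\varepsilon G+O(\varepsilon^2)\in\mathcal F(x(\varepsilon)).$$
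By Step 1, $0=F_\varepsilon(\xi(\varepsilon))=\varepsilon G(\xi)+O(\varepsilon^2)$. Thus $G(\xi)=0$. It follows that there are constants $c_i$ with
$$G(\xi)=\sum_i c_iG(x_i)\qquad\text{for all }G\in\mathcal F. \tag{6}$$

**Step 3 (excluding the extra point).** Let $\mathcal G\subset\mathcal F$ consist of the polynomials of degree at most $d-1$ that avoid the first block. Counting monomials gives $N\le1+n\dim\mathcal G$, so $R\le\dim\mathcal G$. By F1, there are $P_i\in\mathcal G$ equal to one at $x_i$ and zero at the other points $x_j$.

Let $z$ be a variable of the first block. Applying (6) to $P_i$ and $zP_i$ gives $c_i\,(z(\xi)-z(x_i))=0$. The values $z(x_i)$ are distinct, so at most one $c_i$ is nonzero. Applying (6) to polynomials of degree at most one now gives $\xi=x_i$, a contradiction. ∎

## V. Solving the Interpolation Problem

### A. Splitting the variables

For the induction, we let $n$ be any integer and assign $z_i$, for $1\le i\le n$, to block $i\bmod M$. The space $\mathcal F$, its dimension $N$ and $m=n+1$ are defined as before. All asymptotic notation refers to $n\to\infty$ with $d$ fixed, and is **uniform in $M>d$**.

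Put $\theta=1/M\le1/(d+1)$. Each block has $\theta n+O(1)$ variables. Define
$$\sigma=\frac{n^{d-1}}{(d-1)!}\prod_{i=1}^{d-1}(1-i\theta),\qquad p=\frac\sigma n,\qquad \rho=1-\frac1d .$$
Then $p$ has order $n^{d-2}$. Since $d\ge3$, there is an integer $\kappa=\kappa(d)$ with $m\le\kappa p$ for all $n\ge1$. Fix
$$k=60d(\kappa+7).$$

Let $U$ be the set of the last $k$ variables. Let $y$ denote the other $m'=m-k$ variables, including $z_0$. Write $F=\sum_lF^{(l)}$, where $F^{(l)}$ has degree $l$ in $U$. In particular,
$$F^{(1)}=\sum_{u\in U}u\,Q_u(y),\qquad Q(F):=(Q_u)_{u\in U}.$$

The parts $F^{(0)}$ form the space $\mathcal F'$ associated with $n-k$, of dimension $N'$. The forms with $F^{(0)}=0$ make up a complementary space $\mathcal I$.

For $C\subseteq U$, let $\mathcal A_C$ be the set of monomials of $\mathcal F$ that are a variable of $C$ times a monomial in $y$. Choosing variables successively from distinct blocks gives
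$$|\mathcal A_C|=(|C|+o(1))\sigma,\qquad N-N'=(k+o(1))\sigma,\qquad N=(1+o(1))\frac{n\sigma}d .$$
The forms of degree at least two in $U$ span a space of dimension $O(p)=o(\sigma)$.

Throughout this section, $n$ is sufficiently large and $s,h$ are integers with
$$\Big|s-\Big(\frac Nm-\frac{N'}{m'}\Big)\Big|\le3,\qquad 0\le h\le2m. \tag{7}$$
The estimates above give $s=(\rho k+o(1))p$ and $s-h\ge p$.

### B. Forms that are linear in $U$

**Lemma 2.** *Let $C\subseteq U$ have $c\ge1$ elements.*

*(a) Suppose every block leaves out at least $g\ge1$ elements of $C$. Then $\mathcal A_C$ has rank $m'+c-1$. It has a random subset of that rank with $\pi\le(1+o(1))(1-\theta)/(gp)$.*

*(b) In all cases, $\mathcal A_C$ has a random subset of rank at least $(1-\theta)n-O(1)$ with $\pi\le(1+o(1))(1-\theta)/(cp)$.*

*Proof.* Order the $y$-variables other than $z_0$ uniformly at random. Let $Z$ consist of the first variable from each of the first $d+1$ blocks to appear. In this proof, $z_0$ counts as a separate block.

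For (a), include in $S$ all monomials of $\mathcal A_C$ in the variables $C\cup Z$. For each $y$-variable $v\notin Z$, choose $u\in C$ uniformly outside the block of $v$. Include the product of $u$, $v$ and the first $d-2$ elements of $Z$ outside their blocks.

Consider weights on the variables that sum to zero on every monomial of $S$. For each $u\in C$, at least $d$ elements of $Z$ lie outside its block. All their subsets of size $d-1$ have the same total weight, so these elements have equal weights.

Using two elements of $C$ from different blocks shows that all of $Z$ has a common weight $\omega$. Every $u\in C$ then has weight $-(d-1)\omega$, and every $y$-variable has weight $\omega$. These weights vanish on all of $\mathcal A_C$. Both ranks therefore equal $m'+c-1$.

For given $u$ and $v$, the other $d-2$ variables are drawn successively and uniformly from the blocks not yet used. A given monomial is thus selected for $v$ with probability at most
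$$\frac{1+o(1)}g\cdot\frac{(d-2)!}{\prod_{i=2}^{d-1}\big((1-i\theta)n\big)}=(1+o(1))\frac{1-\theta}{(d-1)gp}.$$
Each monomial admits at most $d-1$ choices of $v$. The probability that all its $y$-variables lie in $Z$ is $O(n^{1-d})=o(1/p)$. This proves (a).

For (b), choose a single $u\in C$ uniformly. Form the same product for every $y$-variable $v\notin Z$ outside the block of $u$. These monomials are independent, since each contains its own variable $v$. The probability estimate holds with $c$ in place of $g$. ∎

**Lemma 3.** *Let $C\subseteq U$ have $c$ elements.*

*(a) If $c\ge k-2$, singularity at $s$ general points imposes $s(m'+c-1)$ independent conditions on $\langle\mathcal A_C\rangle$.*

*(b) If $0<c<k$, the forms in $\langle\mathcal A_C\rangle$ singular at $s-k^2$ general points span a space of dimension at most $(c-\frac13)\sigma/d$.*

*Proof.* Suppose first that $c\ge0.55k$. A block contains at most $\theta k+1$ elements of $U$. Since $\theta/(1-\theta)\le1/d$, Lemma 2(a) applies with
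$$\frac g{1-\theta}\ge\frac{c-\theta k-1}{1-\theta}\ge c-\frac{k-c}d-2\ge\rho c+\frac k{10d}-2\ge\rho c+\kappa+5 .$$
By Lemma 1(a), up to $(\rho c+3)p$ general points impose $m'+c-1$ independent conditions each. This proves (a), because $\rho c+3>\rho k$ when $c\ge k-2$.

If $0.55k\le c<k$, use $\lfloor(\rho c+\frac12)p\rfloor$ points. This is at most $s-k^2$, since $\rho\ge\frac23$. The remaining dimension is at most $(c/d-\frac12+o(1))\sigma$, which is within the bound in (b).

Finally, suppose $1\le c<0.55k$, and put
$$s_0=\Big\lfloor\Big(1-\frac1{2d}\Big)\frac{cp}{1-\theta}\Big\rfloor\le0.65kp .$$
The choice of $k$ gives $s_0+m\le s-k^2$. By Lemmas 1(b) and 2(b), singularity at $s_0+m$ general points imposes at least $(1-\frac1{2d}-o(1))c\sigma$ conditions. The remaining dimension is at most $(c/2+o(1))\sigma/d$. This proves (b), since $c/2<c-\frac13$. ∎

### C. The residual system

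For general points $x_1,\dots,x_s\in\mathbb C^m$, define
$$L=\{F\in\mathcal I:\ \nabla F^{(1)}(x_i)=0\text{ for }i\le h,\quad \nabla F(x_i)=0\text{ for }i>h\}. \tag{8}$$
For a subspace $B\subseteq\mathbb C^k$, let $L(B)$ consist of the $F\in L$ with $b\cdot Q(F)=0$ for all $b\in B$.

We will use the operator
$$E=\sum_{u\in U}u\,\partial_u-1,\qquad EF=\sum_l(l-1)F^{(l)}.$$
By Euler's identity, $EF(x)$ is a linear combination of the entries of $\nabla F(x)$.

**Lemma 4.** *(a) The space $L$ has codimension $sm-h$ in $\mathcal I$. In particular, $\dim L=(k/d+o(1))\sigma$.*

*(b) The map $Q$ is injective on $L$.*

*(c) Simultaneously for all $B$ of codimension $c$, where $0<c<k$, we have $\dim L(B)\le(c-\frac14)\sigma/d$.*

*Proof.* (a) On $\langle\mathcal A_U\rangle$, the points impose $s(m-1)$ independent conditions by Lemma 3(a). Each point with $i>h$ contributes one further condition, $EF(x_i)=0$, which vanishes identically on $\langle\mathcal A_U\rangle$.

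At least $k^2/4$ pairs in $U$ belong to different blocks. Each pair gives at least $(2-o(1))p$ monomials of degree two in $U$. There are thus more than $s$ such monomials, and the further conditions are independent by F1.

(b) Suppose $F\in L$ and $F^{(1)}=0$. Each derivative of $F$ with respect to a $y$-variable belongs to a fixed space of dimension $O(n^{d-3})$. It vanishes at $s-h\ge p$ general points, so it is zero by F1. Thus $F$ depends only on $U$. Such forms span a space of bounded dimension, and F1 gives $F=0$.

(c) Let $V_B=\{G\in\langle\mathcal A_U\rangle: b\cdot Q(G)=0\text{ for all }b\in B\}$, and first fix $B$. Rescale the variables of $U$ by suitable powers of a parameter. This makes $B$ converge to a coordinate subspace. In the limit, the equations defining $V_B$ define $\langle\mathcal A_C\rangle$ for some $C$ with $|C|=c$.

Kernel dimensions can only increase in a limit. By Lemma 3(b), the elements of $V_B$ singular at $s-k^2$ general points therefore span at most $(c-\frac13)\sigma/d$ dimensions.

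To treat all $B$ simultaneously, take the coordinates of $x_1,\dots,x_s$ algebraically independent over $\mathbb Q$. Any $B$ is defined over a field $K$ of transcendence degree at most $k^2$. By additivity of transcendence degree, all but at most $k^2$ of the points $x_i$ have coordinates algebraically independent over $K(x_1,\dots,x_{i-1})$. These points are jointly general for $B$, so the same bound applies.

The terms of higher degree in $U$ contribute only $o(\sigma)$ further dimensions. ∎

The next lemma replaces these estimates by an exact statement. Its first step uses an argument going back to Birch [16].

**Lemma 5.** *Let $t=(1/d+o(1))\sigma$ satisfy $tk\le\dim L$. For general $\eta_1,\dots,\eta_t\in\mathbb C^{m'}$, the space*
$$L_\eta=\{F\in L: Q(F)(\eta_j)=0\text{ for all }j\}$$
*has dimension $\dim L-tk$. If this number is positive, $L_\eta$ is not contained in any proper closed subset of $L$ fixed in advance.*

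*Proof.* **Step 1 (complete intersections).** Consider the forms of degree $d-1$ in $y$ whose singular locus has codimension at most $2k$. By Theorem 1, they belong to a family of dimension $O(n^{d-2})<t$. The pairs consisting of a nonzero member and $t$ of its zeros have dimension less than $tm'$. Thus no nonzero member vanishes at all the $\eta_j$.

Take $0\ne F\in L_\eta$, and let $P_1,\dots,P_c$ be a basis for the span of the entries of $Q(F)$. Lemma 4(b) gives $c\ge1$. Every nonzero combination of the $P_i$ has singular locus of codimension greater than $2k$.

The locus where their Jacobian has rank less than $c$ is the union of these singular loci over $\mathbb P^{c-1}$. It has codimension greater than $2k-(c-1)>c$. Every component of the common zero set of the $P_i$ has codimension at most $c$, and so contains a point where the Jacobian has rank $c$. That zero set therefore has codimension exactly $c$.

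**Step 2 (counting parameters).** Let $L_c\subseteq L$ be the constructible set of forms for which the entries of $Q(F)$ span $c$ dimensions and have a common zero set of codimension $c$. Step 1 shows that
$$L_\eta\setminus\{0\}\subseteq L_1\cup\dots\cup L_k .$$

The tuples $(F,\eta_1,\dots,\eta_t)$ with $F\in L_c\cap L_\eta$ form a set of dimension at most $\dim L_c+t(m'-c)$. For general $\eta$, it follows that
$$\dim(L_c\cap L_\eta)\le\dim L_c-tc, \tag{9}$$
where a negative bound means that the set is empty.

For $c<k$, the set $L_c$ is covered by the spaces $L(B)$ with $B$ of codimension $c$. Hence
$$\dim L_c\le k^2+(c-\tfrac14)\sigma/d<tc .$$
Only $c=k$ can therefore occur, and (9) gives $\dim L_\eta\le\dim L-tk$. The reverse inequality is automatic. Restricting the count to a proper closed subset of $L$ lowers the bound by at least one, which proves the last assertion. ∎

**Lemma 6.** *If $n=Mq$, a general element of $L$ has a node at $x_s$.*

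*Proof.* By F2, it suffices to find one configuration for which (8) has rank $sm-h$ and has a solution with a node at $x_s$. We work in the chart $z_0=1$.

**Step 1 (a special configuration).** Choose $a,b\in U$ from different blocks. Divide the blocks into groups $G_a$ and $G_b$, of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, so that $a$ lies outside $G_a$ and $b$ lies outside $G_b$. Each group has at least two blocks.

Keep $x_s$ general, and take $x_1,\dots,x_{s-1}$ general in $\{a=b=0\}$. For $i\le h$, obtain $\bar x_i$ from $x_i$ by setting all coordinates in $U$ to zero. For $h<i<s$, put $\bar x_i=x_i$.

Let $\mathcal P_a$ consist of the polynomials $P$ such that $aP\in\mathcal F$, $P$ is singular at $x_s$, and its Hessian there involves only $G_a$. Define $\mathcal P_b$ similarly.

The restriction of $\mathcal P_a$ to $\{U=0\}$ has dimension $\Omega(n^{d-1})$, which exceeds $s+1$. To see this, take products of $d-1$ differences $v-v(x_s)$, with $y$-variables $v$ from distinct blocks. Use blocks of $G_a$ if $d=3$, and blocks other than that of $a$ if $d>3$. The same holds for $\mathcal P_b$.

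**Step 2 (the rank is unchanged).** Let $\mathcal J\subseteq\mathcal I$ be spanned by the monomials divisible by $a$ or $b$. For $i<s$, the conditions in (8) in directions other than $a,b$ vanish on $\mathcal J$. They have total rank $(s-1)(m-2)-h$. This follows from the proof of Lemma 4(a), using Lemma 3(a) with $C=U\setminus\{a,b\}$.

We check that the other $2(s-1)+m$ conditions are independent on $\mathcal J$. Every form
$$F=aP_a+bP_b,\qquad P_a\in\mathcal P_a,\quad P_b\in\mathcal P_b, \tag{10}$$
is singular at $x_s$. On these forms, the remaining conditions at the first $s-1$ points are the evaluations $P_a(\bar x_i)$ and $P_b(\bar x_i)$. These are independent, by applying F1 one point at a time.

The $m$ conditions at $x_s$ are independent on the polynomials $a$, $a(v-v(x_s))$ for $v$ in $G_a$, and $b(v-v(x_s))$ for $v$ in $G_b$. The total rank is therefore $sm-h$.

**Step 3 (constructing the node).** By (5), the Hessian determinant at $x_s$ in the variables of $G_a$ is a nonzero polynomial on $\mathcal P_a$. Impose the conditions $P_a(\bar x_i)=0$ one at a time.

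At each stage, the zero set of this determinant contains only finitely many hyperplanes. The restriction of the current space to $\{U=0\}$ has dimension at least two, so the evaluation hyperplane varies with $\bar x_i$. A general choice therefore leaves the determinant nonzero as a polynomial.

The same argument applies to $\mathcal P_b$. We obtain a solution (10) whose Hessian at $x_s$ is block diagonal with two invertible blocks. ∎

### D. Completing the induction

*Proof of Theorem 5.* **Step 1 (separating the two systems).** Let $s,h$ satisfy (7). Suppose that singularity at $t$ general points imposes $tm'$ independent conditions on $\mathcal F'$, and that
$$tm'+h\le N',\qquad tk+sm-h\le N-N'. \tag{11}$$
We show that singularity at $t+s$ general points imposes independent conditions on $\mathcal F$. The degeneration is a form of the differential Horace method [6].

Take general points $x_i=(u_i,y_i)$ and $\eta_j$. For $\varepsilon\ne0$, require
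$$F_\varepsilon=\varepsilon^3F^{(0)}+\sum_{l\ge1}F^{(l)}$$
to be singular at the points
$$(0,\eta_j)\quad(j\le t),\qquad(\varepsilon^2u_i,y_i)\quad(i\le h),\qquad x_i\quad(h<i\le s).$$
Put $F^+=F-F^{(0)}$. After rescaling, these conditions are polynomial in $\varepsilon$ and have the following limits at zero.

- At $(0,\eta_j)$, they become $\nabla F^{(0)}(\eta_j)=0$ and $Q(F)(\eta_j)=0$.
- At $x_i$ with $i>h$, they become $\nabla F^+(x_i)=0$.
- For $i\le h$, they state that
$$\widehat F=\varepsilon^3F^{(0)}+\varepsilon^2F^{(1)}+\varepsilon^4F^{(2)}+\cdots$$
is singular at $x_i$. The condition $\varepsilon^{-3}E\widehat F(x_i)=0$ becomes $F^{(0)}(y_i)=0$. A complementary set of $m-1$ conditions, divided by $\varepsilon^2$, becomes $\nabla F^{(1)}(x_i)=0$.

The limit thus separates into two systems. The system on $\mathcal F'$ consists of $t$ general singularities and $h$ general evaluations. It is independent by hypothesis, F1 and (11).

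The system on $\mathcal I$ defines $L_\eta$. By Lemma 4(a) and (11), we have $tk\le\dim L$. Lemma 5 gives independence for $\lfloor\dim L/k\rfloor$ points $\eta_j$, and hence for $t$ points. Independence persists for small $\varepsilon\ne0$, proving the claim.

**Step 2 (the shortfall decreases).** Let $R(n)$ be the largest number of general points that impose independent singularity conditions on $\mathcal F$. Put
$$\Delta(n)=\lfloor N/m\rfloor-R(n)\ge0.$$
We claim that there is $n_1=n_1(d)>k$ such that
$$\Delta(n)\le\max\{0,\Delta(n-k)-1\}\qquad\text{for }n\ge n_1. \tag{12}$$

Write $\Delta'=\Delta(n-k)$, and set
$$t=R(n-k),\qquad R=\lfloor N/m\rfloor-\max\{0,\Delta'-1\},\qquad s=R-t .$$
The unused dimensions $e=N-Rm$ and $e'=N'-tm'$ satisfy
$$e\ge\max\{0,\Delta'-1\}\,m,\qquad 0\le e'<(\Delta'+1)m'.$$
Thus $h=\max\{0,e'-e\}$ is less than $2m$, and (7) holds. We also have $h\le e'$ and
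$$tk+sm-h=N-N'-e+e'-h\le N-N'.$$
These are the inequalities (11), so Step 1 proves (12).

For $n<n_1$, we have $\Delta(n)\le(n+1)^d\le n_1^d$, whatever the value of $M$. Iterating (12) gives $\Delta(n)=0$ for $n\ge n_1+kn_1^d$. This proves (a).

**Step 3 (lifting the node).** Take $n_0=n_1+kn_1^d+k$ and $n=Mq\ge n_0$. It suffices to treat $R=\lceil N/m\rceil-1$. Put
$$t=\lfloor N'/m'\rfloor,\qquad s=R-t,\qquad h=N'-tm'.$$
The hypotheses of Step 1 hold, and the second inequality in (11) is strict. Moreover, $t=(1/d+o(1))\sigma$. Lemmas 5 and 6 provide $F^+\in L_\eta$ with a node at $x_s$.

Together with $F^{(0)}=0$, this form solves the limiting system. By F2, it extends continuously to a solution for small $\varepsilon\ne0$. The corresponding forms $F_\varepsilon$ converge to $F^+$, so they also have a node at $x_s$.

A second application of F2 gives a solution with a node at one point of a general configuration. By symmetry, the Hessian determinant at each point is a nonzero polynomial on the solution space. A general solution therefore has a node at every point. This proves (b). ∎

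## VI. Conclusions and Perspectives

For each order $d\ge3$, parameter counting gives the exact threshold for learning a generic latent class model from its order-$d$ marginals, outside finitely many sizes. Strictly below the count, the model is globally identifiable. The result covers both a growing number of variables and a growing number of categories.

We have not computed $n_0(d)$, and the proof makes it large. The remaining sizes are covered only by the explicit bound of Theorem 3. When $Rm=N$, we prove that there are finitely many solutions but do not determine how many are probability distributions. Other open directions include unequal numbers of categories, incomplete collections of marginals, and efficient recovery near the threshold.

## References

[1] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, 2009.

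[2] N. Kargas and N. D. Sidiropoulos, "Completing a joint PMF from projections: A low-rank coupled tensor factorization approach," arXiv:1702.05184, 2017.

[3] N. Kargas, N. D. Sidiropoulos, and X. Fu, "Tensors, learning, and 'Kolmogorov extension' for finite-alphabet random vectors," *IEEE Trans. Signal Process.*, 2018.

[4] P. Flores, K. Usevich, and D. Brie, "Coupled tensor models for probability mass function estimation: Part II, Uniqueness of the model," arXiv:2509.04931, 2025.

[5] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.*, 1995.

[6] J. Alexander and A. Hirschowitz, "An asymptotic vanishing theorem for generic unions of multiple points," *Invent. Math.*, 2000.

[7] M. C. Brambilla and G. Ottaviani, "On the Alexander–Hirschowitz theorem," *J. Pure Appl. Algebra*, 2008.

[8] B. Ådlandsvik, "Joins and higher secant varieties," *Math. Scand.*, 1987.

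[9] G. Nenashev, "A note on Fröberg's conjecture for forms of equal degrees," *C. R. Math.*, 2017.

[10] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335, 2023.

[11] E. Ballico, "On the non-defectivity of Segre–Veronese embeddings," *Math. Z.*, 2024.

[12] H. Abo, M. C. Brambilla, F. Galuppi, and A. Oneto, "Non-defectivity of Segre–Veronese varieties," *Proc. Amer. Math. Soc. Ser. B*, 2024.

[13] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, 2002; and "On the concept of $k$-secant order of a variety," *J. London Math. Soc.*, 2006.

[14] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, 2024.

[15] T. Ananyan and M. Hochster, "Small subalgebras of polynomial rings and Stillman's conjecture," *J. Amer. Math. Soc.*, 2020.

[16] B. J. Birch, "Forms in many variables," *Proc. Roy. Soc. London Ser. A*, 1962.
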